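# Exact Sampling of Determinantal Point Processes in Worst-Case Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling oracle for a determinantal point process (DPP) preprocesses the eigendecomposition of a rank-$d$ kernel on $n$ items and then returns exact samples on demand. The oracle of Song, Yin, Zhang and Zhang (2024) uses $O(nd)$ space and $O(nd^{\omega-1})$ preprocessing time, and returns a sample of size $k$ in worst-case time $O(k^3\log n+k^{\omega-1}d^2)$.

We reduce the worst-case time to $O(k^\omega\log n)$, which is subcubic and independent of the rank. The samples remain exact, the space remains $O(nd)$, and preprocessing takes expected time $O(nd+d^\omega)$. We also prove that the exponent is optimal. In the same arithmetic model, an oracle with nearly linear preprocessing and worst-case query time $\widetilde O(k^\beta)$, for some $\beta>2$, would show that the exponent of matrix multiplication is at most $\beta$.

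Our oracle stops a rejection sampler at a fixed deadline and repairs an unfinished sample deterministically. One additional sample then cancels the resulting bias exactly.

## 1 INTRODUCTION

A determinantal point process is a distribution on subsets that favors dissimilar items. DPPs are used in summarization, recommendation and experimental design (Kulesza and Taskar, 2012; Dereziński et al., 2019). These applications often need many small samples from one large ground set, so it pays to preprocess the kernel.

One would like the resulting sampler to be exact, to have a guaranteed running time, and to be as fast as linear algebra on the sampled items. Earlier methods each give up one of these properties.

- Tree samplers are exact and have worst-case guarantees, but are at least cubic in the sample size (Gillenwater et al., 2019; Song et al., 2024).
- Rejection samplers are exact, but their running time is unbounded (Barthelmé et al., 2023).
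- Markov chain samplers reach matrix multiplication time, but are approximate (Anari et al., 2022).

Anari et al. also suggested that matrix multiplication time might be optimal, since it is the cost of evaluating the probability of one sample. We begin by defining the problem.

**Definition 1.1** (DPP and $k$-DPP). *Let $L\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. The DPP with kernel $L$ gives each $Y\subseteq[n]$ probability proportional to $\det(L_{Y,Y})$. The $k$-DPP is this distribution conditioned on $|Y|=k$.*

**Definition 1.2** (Sampling oracle). *A sampling oracle is a data structure with the following operations.*

- Init *receives $\lambda_1,\dots,\lambda_d>0$ and orthonormal $u_1,\dots,u_d\in\mathbb R^n$ with $L=\sum_j\lambda_ju_ju_j^\top$.*
- Query() *returns a sample from the DPP, and* Query$(k)$ *returns a sample from the $k$-DPP.*

*Each sample must have exactly the stated distribution, whatever random choices were made before the query.*

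We give an oracle with all three properties, and we prove a lower bound that matches its exponent.

### 1.1 Our Results

Let $\omega_0$ be the exponent of matrix multiplication. Let $\omega\in(2,3]$ be any constant such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Every $\omega\in(\omega_0,3]$ qualifies.

**Theorem 1.3** (DPP sampling oracle, informal version of Theorem 5.1). *There is a sampling oracle with $O(nd)$ space and the following guarantees.*

- Init *takes $O(nd+d^\omega)$ expected time. A deterministic version takes $O(nd^{\omega-1})$ time.*
- *A query that returns $k\ge1$ items takes $O(k^\omega\log n)$ time, for every outcome of the random choices.*

**Remark 1.4.** The table gives the closest earlier bounds. Compared with Theorem 1.5 of Song et al. (2024), the term $k^3\log n$ becomes $k^\omega\log n$ and the term $k^{\omega-1}d^2$ disappears. For $k=\Theta(d)$, the query time falls from $d^{\omega+1}+d^3\log n$ to $d^\omega\log n$.

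| Method | Preprocessing | Query time | Exact | Worst case |
|---|---|---|---|---|
| Gillenwater et al. (2019); Han et al. (2022) | $nd^2$ | $k^3\log n+k^4+d$ | yes | yes |
| Song et al. (2024) | $nd^{\omega-1}$ | $k^3\log n+k^{\omega-1}d^2$ | yes | yes |
| Barthelmé et al. (2023), for $k=d$ | $nd$ | $k^3\log k$ | yes | no |
| Anari et al. (2022), from the entries of $L$ | $\widetilde O(nk^{\omega-1})$ | $\widetilde O(k^\omega)$ | no | yes |
| Theorem 1.3 | $nd+d^\omega$ (expected) | $k^\omega\log n$ | yes | yes |

The second result is proved in Appendix B. It holds in the arithmetic model of Section 3, in which both our oracle and that of Song et al. run.

**Theorem 1.5** (Lower bound, informal version of Theorem B.1). *Let $\beta>2$. If a sampling oracle has expected preprocessing time $\widetilde O(nd^{\beta-1})+\mathrm{poly}(d)$ and worst-case query time $\widetilde O(k^\beta)$, then $\omega_0\le\beta$.*

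Together, the two theorems show that the infimum of the achievable exponents $\beta$ is exactly $\omega_0$. This confirms the optimality suggested by Anari et al. (2022) for exact worst-case oracles with nearly linear preprocessing.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model and notation. Section 4 explains the ideas. Section 5 presents and analyzes the oracle. Section 6 describes the limits of the results.

## 2 RELATED WORK

**Exact sampling.** Hough et al. (2006) showed that a DPP can be sampled by choosing a set of eigenvectors and then choosing items one at a time. Gillenwater et al. (2019), Han et al. (2022) and Song et al. (2024) choose each item by descending a tree of Gram matrices. Dereziński et al. (2019) and Barthelmé et al. (2023) use rejection sampling, and Epperly (2025) processes the proposals in blocks. Poulson (2020) expresses sampling as Gaussian elimination. Our procedure Sample is this known block rejection sampler, run with fast matrix multiplication. The new part is the conversion to bounded time with no loss of exactness.

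**Approximate sampling and subset selection.** Anari et al. (2022) obtain $\widetilde O(k^\omega)$ time per sample, with total variation error $n^{-O(1)}$ and without an eigendecomposition. Our repair step is in the spirit of the approximate exchange inequalities of Anari et al. (2021). It uses derandomized volume sampling, as in Deshpande and Rademacher (2010). Our preprocessing uses ideas of Avron and Boutsidis (2013) and Cohen et al. (2016).

**Lower bounds.** Bürgisser et al. (1991) showed that several problems of linear algebra are as hard as matrix multiplication. Andrews (2022), building on Andrews and Forbes (2022), proved such hardness for every nonzero multiple of the determinant. The last step of our lower bound adapts his embedding of a trace into leading principal minors. We must additionally handle branching, randomness, orthonormal inputs, and preprocessing that may cost far more than one determinant.

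## 3 PRELIMINARY

**Model.** We count operations on real numbers. The following have unit cost:

- the operations $+,-,\times,\div$ and sign tests;
- flipping a coin with a computed bias, and drawing a uniform index;
- operations on indices of $O(\log n)$ bits.

Indices can be converted to reals, but reals cannot be converted to indices. Comparing a uniform variable with computed thresholds, as tree samplers do, amounts to a sequence of such coin flips.

**Notations.** Assume $n\ge2$ and $\lambda_1\ge\dots\ge\lambda_d$, and let $U=[u_1\ \cdots\ u_d]$. The submatrix of $A$ with rows $S$ and columns $E$ is $A_{S,E}$, and a colon means all indices. Empty determinants equal $1$. Put $\lambda_E=\prod_{j\in E}\lambda_j$, and let $e_k=\sum_{|E|=k}\lambda_E$ be the $k$-th elementary symmetric polynomial. The notation $\widetilde O$ hides powers of $\log n$.

**Fact 3.1** (Fast linear algebra; Ibarra et al., 1982; Bürgisser et al., 1997, Chapter 16). *For matrices with at most $m$ rows and columns, determinants, inverses and kernel bases can be computed deterministically in $O(m^\omega)$ time.*

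It is known that $\omega_0<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega_0\le9/4$ (OpenAI, 2026). Our proofs do not depend on the value.

**Fact 3.2** (Alias tables; Vose, 1991). *After $O(m)$ preprocessing, a distribution on $m$ outcomes can be sampled in $O(1)$ worst-case time.*

**Fact 3.3** (Volumes). *Let $B\in\mathbb R^{m\times r}$ have rank $r$.*

1. *For $V\in\mathbb R^{m\times r}$, we have $\sum_{|R|=r}\det(V_{R,:})^2=\det(V^\top V)\ge\det(V^\top B)^2/\det(B^\top B)$.*
2. *If $\|Ax\|\ge c\|x\|$ on the column span of $B$, then $\det(B^\top A^\top AB)\ge c^{2r}\det(B^\top B)$.*
3. *If the columns of $B$ span the kernel of $X\in\mathbb R^{(m-r)\times m}$, and $A\in\mathbb R^{r\times m}$, then*
$$\det\begin{pmatrix}X\\A\end{pmatrix}^2=\det(XX^\top)\,\frac{\det(AB)^2}{\det(B^\top B)}.$$

Part 1 is the Cauchy–Binet formula followed by Cauchy–Schwarz. Part 2 is monotonicity of the determinant on positive semidefinite matrices. For part 3, multiply on the right by $[X^\top\ B]$.

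## 4 TECHNIQUE OVERVIEW

Section 4.1 describes the oracle, and Section 4.2 describes the lower bound.

### 4.1 Techniques for DPP Sampling

**Sampling pairs.** Fix $k$. For $E\subseteq[d]$ with $|E|=k$ and $S\subseteq[n]$ with $|S|\le k$, define the weight
$$w(E,S)=\lambda_E\det(U_{S,E}U_{S,E}^\top).$$
The *deficit* of the pair $(E,S)$ is $k-|S|$, and the pair is *full* if its deficit is $0$. For full pairs, Cauchy–Binet gives $\sum_Yw(E,Y)=\lambda_E$ and $\sum_Ew(E,Y)=\det(L_{Y,Y})$. Hence
$$\pi(E,Y)=w(E,Y)/e_k \tag{1}$$
is a distribution on full pairs whose second component is the $k$-DPP. It suffices to sample from $\pi$.

**Stopping at a deadline.** The rejection sampler draws $E$ and then grows $S$ from random proposals. We stop it after $O(k\log n)$ proposals. A deficit of $r$ then has probability at most $n^{-Cr}$, for a constant $C$ of our choice. This probability is small but positive: for example, all proposals may be the same item. Restarting would make the time unbounded, and falling back on a tree would make it cubic.

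**Deterministic repair.** Finishing the sample appears to require a row basis of $U_{:,E}$, and there are too many sets $E$ to prepare one for each. We therefore allow the repair to change $E$. We store a few rows, called an anchor, on which the top $k$ eigenvectors are well conditioned. A pair of deficit $r$ can then be made full by adding $r$ anchor rows and exchanging at most $r$ eigenvectors for top ones. This loses a factor of only $n^{O(r)}$ in weight, however badly conditioned the pair is.

**Cancelling the bias.** Repairs put extra probability $\nu(z)$ on each full pair $z$. To remove it, we occasionally discard a successful sample and return a second, independent one. If $z$ is drawn and discarded with probability exactly $\nu(z)$, the output has distribution $\pi$.

The number $\nu(z)$ is a sum of exponentially many terms, but we only need a bounded unbiased estimate of $\nu(z)/\pi(z)$. We obtain one by guessing an unfinished pair near $z$ and checking whether its repair is $z$. There are $n^{O(r)}$ guesses of deficit $r$, so the factor $n^{-Cr}$ keeps the estimate small.

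### 4.2 Techniques for the Lower Bound

An exact sampler never returns $d$ linearly dependent rows. A run that returns $d$ rows therefore certifies that they are independent. Preprocessing, together with about $n/d$ such runs, certifies that $n/d$ unrelated matrices are all nonsingular. We choose these matrices close to singular and extract from the certificate an algorithm for $n/d$ independent matrix products. Nearly linear preprocessing cannot pay for these products, so the queries must.

## 5 FAST DPP SAMPLING DATA STRUCTURE

Section 5.1 states the theorem and the algorithms. Sections 5.2–5.4 prove correctness, and Sections 5.5–5.7 bound the running times.

### 5.1 Main Theorem and Algorithm

**Theorem 5.1** (Formal version of Theorem 1.3). *There is a sampling oracle that uses $O(nd)$ space and has the following procedures.*

- Init *runs in $O(nd+d^\omega)$ expected time and never errs. A deterministic version runs in $O(nd^{\omega-1})$ time.*
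- Query$(k)$, *for $1\le k\le d$, returns an exact sample from the $k$-DPP. Its time is always $O(k^\omega\log n)$, and is $O(k^\omega+k\log d)$ in expectation.*
- Query() *returns an exact sample $Y$ from the DPP. Its time is always $O(1+|Y|^\omega\log n)$.*

*Proof.* The oracle consists of Algorithms 1–4. Lemma 5.5 proves exactness. Lemma 5.6 bounds the space and the time of Init, and Lemma 5.7 bounds the query time. ∎

The algorithms use the following objects.

- The parameters are $M=200n^7$ and $t=\lceil\log_2(4n^5M)\rceil=O(\log n)$.
- For a given $k$, let $\phi_r$ be the probability that exactly $r$ elements of $[k]$ are missed by $kt$ independent uniform draws. By a union bound,
$$\sum_{s\ge r}\phi_s\le\binom kr\Big(1-\frac rk\Big)^{kt}\le(ke^{-t})^r\le(4n^4M)^{-r}. \tag{2}$$
In particular, $\phi_0\ge1-1/(4n)\ge3/4$.
- A *$K$-anchor* is a set $F\subseteq[n]$ with $|F|\le K\log_2(2n+1)$ such that
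$$\|U_{F,:}\,x\|\ge\|x\|/(2n)\quad\text{for every }x\in\mathbb R^d\text{ supported on }[K]. \tag{3}$$
- Select$(V)$ takes $V\in\mathbb R^{b\times r}$ of rank $r$. In deterministic time $O(br^{\omega-1})$, it returns a set $R$ of $r$ rows with
$$\det(V_{R,:})^2\ge b^{-r}\det(V^\top V). \tag{4}$$
It is constructed in Lemma A.2.

**Algorithm 1** Initialization

```
1: procedure Init                                            ▷ Lemma 5.6
2:   sort the eigenpairs by decreasing eigenvalue
3:   for each j ∈ [d], build an alias table for i ↦ U[i,j]²
4:   tabulate e_s(λ_1,…,λ_i) for 0 ≤ s, i ≤ d
5:   build an alias table for the weights e_0,…,e_d
6:   compute a K-anchor for K = d and for each power of two K < d
```

**Algorithm 2** Query. The sample is the second component of the returned pair.

```
 1: procedure Query()
 2:   draw k with probability proportional to e_k
 3:   return (∅,∅) if k = 0, and Query(k) otherwise

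 4: procedure Query(k)                                       ▷ Lemma 5.5
 5:   z ← Sample(k)
 6:   if z is not full, return Complete(z)
 7:   with probability 1 − 1/n, return z
 8:   z' ← Sample(k);  h ← Estimate(z)
 9:   if z' is full, then with probability n·h/φ_0², return z'
10:   return z

11: procedure Estimate(z = (E*,Y*))                          ▷ Lemma 5.4
12:   draw r from {1,…,k}, then a from {0,…,min(r, d−k)}, uniformly
13:   S ← a uniform (k−r)-subset of Y*
14:   E ← E* with a uniform a-subset replaced by
          a uniform a-subset of [d] \ E*
15:   ρ ← the probability that lines 12–14 produce (E,S)
16:   if w(E,S) = 0 or Complete(E,S) ≠ z, return 0
17:   return φ_r · w(E,S) / ( ρ · binom(k,r) · w(z) )
```

**Algorithm 3** Sample

```
1: procedure Sample(k)                                       ▷ Lemma 5.2
2:   draw a k-subset E of [d] with probability λ_E / e_k
3:   S ← ∅;  write v_i for the row U[i,E]
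4:   repeat k·t times, stopping early if |S| = k:
5:     draw j uniformly from E, then i with probability U[i,j]²
6:     add i to S with probability dist(v_i, span{v_s : s ∈ S})² / ‖v_i‖²
7:   return (E,S)
```

**Algorithm 4** Complete. Index sets are sorted first, so the output is a deterministic function of the sets $E$ and $S$.

```
 1: procedure Complete(E,S)                                  ▷ Lemma 5.3
 2:   F ← the stored K-anchor with the least K ≥ k
 3:   J_out ← E \ [k];  J_in ← [k] \ E
 4:   B ← a basis of the kernel of U[S,E]
 5:   A ← U[F,E], with the j-th coordinate row appended for each j ∈ J_out
 6:   R ← Select(A·B);  split R into F1 ⊆ F and J1 ⊆ J_out;  a ← |J1|
 7:   Y1 ← S ∪ F1;  E1 ← E \ J1;  if a = 0, return (E1,Y1)
 8:   Z ← U[Y1,E1]⁻¹ · U[Y1,J_in];  Σ ← U[F,J_in] − U[F,E1]·Z
 9:   B' ← the first a vectors of a basis of the kernel of Z[J_out \ J1, :]
10:   F2 ← Select(Σ·B');  J2 ← Select(Σ[F2,:]ᵀ)
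11:   return (E1 ∪ J2, Y1 ∪ F2)
```

### 5.2 Correctness of Sample

We need the exact distribution of unfinished samples as well as finished ones.

**Lemma 5.2** (Correctness of Sample). Sample$(k)$ *returns a pair $(E,S)$ of deficit $r$ with probability*
$$q(E,S)=\phi_r\binom kr^{-1}\frac{w(E,S)}{e_k}.$$
*In particular, it returns each full pair $z$ with probability $\phi_0\pi(z)$.*

*Proof.* Condition on $E$. Line 5 proposes item $i$ with probability $\|v_i\|^2/k$. Suppose that $s$ items have been accepted. Their rows are independent; let $\Pi$ be the projection onto the orthogonal complement of their span.

The next step accepts item $i$ with probability $\|\Pi v_i\|^2/k$. Since $\sum_iv_iv_i^\top=I_k$, it accepts some item with probability $\operatorname{tr}(\Pi)/k=(k-s)/k$, whichever items were accepted before. So $|S|$ evolves like the number of distinct values among uniform draws from $[k]$, and the deficit equals $r$ with probability $\phi_r$.

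Now condition also on the times of the acceptances. The $(s+1)$-st accepted item is $i$ with probability $\|\Pi v_i\|^2/(k-s)$. By Gram–Schmidt, the product of the numerators along any ordering of $S$ is $\det(U_{S,E}U_{S,E}^\top)$. The product of the denominators is $k!/r!$. Summing over the $(k-r)!$ orderings and multiplying by $\phi_r\lambda_E/e_k$ gives the formula. ∎

### 5.3 Correctness of Complete

**Lemma 5.3** (Correctness of Complete). *Let $(E,S)$ have deficit $r\ge1$ and positive weight. Then* Complete$(E,S)$ *returns a full pair $(E^*,Y^*)$ with*
$$S\subseteq Y^*,\qquad|E\setminus E^*|\le r,\qquad w(E^*,Y^*)\ge M^{-r}\,w(E,S).$$

*Proof.* **Lines 4–7.** Write $x\in\mathbb R^E$ as $x'+x''$, with $x'$ supported on $E\cap[k]$ and $x''$ on $J_{\rm out}$. The coordinate rows of $A$ give $\|x''\|\le\|Ax\|$. By (3) and $\|U\|\le1$,
$$\|x'\|\le2n\|U_{F,E}\,x'\|\le2n\big(\|U_{F,E}\,x\|+\|x''\|\big)\le4n\|Ax\|.$$
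Hence $\|Ax\|\ge\|x\|/(5n)$, and $AB$ has rank $r$. The matrix $A$ has at most $2n$ rows, so (4) and Fact 3.3(2) give
$$\det(A_{R,:}B)^2\ge(50n^3)^{-r}\det(B^\top B).$$
Apply Fact 3.3(3) to $U_{S,E}$ stacked on $A_{R,:}$. The determinant of this square matrix is nonzero, so $F_1$ is disjoint from $S$. Expanding along its $a$ coordinate rows gives
$$\det(U_{Y_1,E_1})^2\ge(50n^3)^{-r}\det(U_{S,E}U_{S,E}^\top), \tag{5}$$
where $|Y_1|=|E_1|=k-a$ and $a\le r$. If $a=0$, the lemma follows.

**Lines 8–11.** Let $m=|J_{\rm in}|=|J_{\rm out}|$. The matrix $Z_{J_{\rm out}\setminus J_1,:}$ has $m-a$ rows and $m$ columns, so $B'$ exists.

For $x$ in the column span of $B'$, let $\tilde x\in\mathbb R^d$ equal $x$ on $J_{\rm in}$, equal $-Zx$ on $E_1$, and vanish elsewhere. By the choice of $B'$, it also vanishes on $E_1\setminus[k]=J_{\rm out}\setminus J_1$. So $\tilde x$ is supported on $[k]$, and (3) gives
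$$\|\Sigma x\|=\|U_{F,:}\,\tilde x\|\ge\|\tilde x\|/(2n)\ge\|x\|/(2n).$$
Thus $\Sigma B'$ has rank $a$. By Fact 3.3(1), then (4) and Fact 3.3(2),
$$\det(\Sigma_{F_2,:}\Sigma_{F_2,:}^\top)\ge\frac{\det(\Sigma_{F_2,:}B')^2}{\det(B'^\top B')}\ge(4n^3)^{-a}.$$
The second call to Select is therefore valid, and it gives $\det(\Sigma_{F_2,J_2})^2\ge(4n^4)^{-a}$.

The rows of $\Sigma$ indexed by $F\cap Y_1$ vanish, so $F_2$ is disjoint from $Y_1$. Hence the returned pair is full. The Schur complement formula and (5) yield
$$\det(U_{Y^*,E^*})^2=\det(U_{Y_1,E_1})^2\det(\Sigma_{F_2,J_2})^2\ge M^{-r}\det(U_{S,E}U_{S,E}^\top).$$
Finally, $E^*$ arises from $E$ by replacing $a$ indices larger than $k$ with indices in $[k]$. Therefore $\lambda_{E^*}\ge\lambda_E$. ∎

### 5.4 Correctness of Query

For a full pair $z$, let $\nu(z)$ be the probability that Sample$(k)$ returns an unfinished pair whose completion is $z$. Then $\sum_z\nu(z)=1-\phi_0$. By Lemma 5.3, $\nu(z)=0$ whenever $\pi(z)=0$.

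**Lemma 5.4** (Correctness of Estimate). *If $\pi(z)>0$, the output $h$ of* Estimate$(z)$ *satisfies*
$$\mathbb E[h]=\nu(z)/\pi(z)\qquad\text{and always}\qquad0\le h\le1/(2n).$$

*Proof.* Let $(E,S)$ be an unfinished pair of positive weight whose completion is $z$. By Lemma 5.3, lines 12–14 produce it with some probability $\rho>0$. By Lemma 5.2, the value returned is then $q(E,S)/(\rho\,\pi(z))$. All other draws return $0$. Summing over these pairs gives the expectation.

The pair determines $r$ and $a$, so
$$\frac1\rho\le k(r+1)\binom kr\binom ka\binom{d-k}a\le\binom kr(2n^3)^r.$$
Lemma 5.3 gives $w(E,S)/w(z)\le M^r$. With (2), we obtain $h\le\phi_r(2n^3M)^r\le(2n)^{-r}$. ∎

**Lemma 5.5** (Correctness of Query). *For any choice of anchors,* Query$(k)$ *samples exactly from the $k$-DPP, and* Query() *samples exactly from the DPP.*

*Proof.* Line 9 uses a valid probability, because $nh/\phi_0^2\le\frac12\cdot\frac{16}9<1$.

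Fix a full pair $z$. By Lemmas 5.2 and 5.4, the probability that line 5 produces $z$ and line 9 replaces it is
$$\phi_0\pi(z)\cdot\frac1n\cdot\phi_0\cdot\frac{n\,\mathbb E[h\mid z]}{\phi_0^2}=\nu(z).$$
So a replacement happens with total probability $1-\phi_0$. The decision to replace depends on $z'$ only through whether $z'$ is full. Hence, given a replacement, $z'$ has distribution $\pi$. The probability that the query returns $z$ is therefore
$$\underbrace{\nu(z)}_{\text{line 6}}+\underbrace{\phi_0\pi(z)-\nu(z)}_{\text{lines 7 and 10}}+\underbrace{(1-\phi_0)\pi(z)}_{\text{line 9}}=\pi(z).$$
By (1), the sample follows the $k$-DPP.

Since $\sum_{|Y|=k}\det(L_{Y,Y})=e_k$, line 2 draws the size of a DPP sample correctly. Queries leave the data structure unchanged, so successive samples are independent. ∎

### 5.5 Running Time of Initialization

**Lemma 5.6.** *The data structure uses $O(nd)$ space.* Init *can be implemented in expected time $O(nd+d^\omega)$, or in deterministic time $O(nd^{\omega-1})$.*

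*Proof.* The alias tables take $O(nd)$ time and space. The table in line 4 takes $O(d^2)$, by the recurrence
$$e_s(\lambda_1,\dots,\lambda_i)=e_s(\lambda_1,\dots,\lambda_{i-1})+\lambda_ie_{s-1}(\lambda_1,\dots,\lambda_{i-1}).$$
There are at most $d$ anchors, each with at most $n$ indices. The values of $K$ grow geometrically, so it suffices to find one $K$-anchor in expected time $O(K^\omega)$, or in deterministic time $O(nK^{\omega-1})$. Let $V=U_{:,[K]}$, with rows $v_i$.

**Randomized construction.** Run lines 3–6 of Sample with $k=K$ and $E=[K]$. With probability at least $3/4$ this produces a set $F$ of size $K$. Given that it does, $F$ has probability $\det(V_{F,:})^2$. As in Avron and Boutsidis (2013), Cramer's rule and Cauchy–Binet give
$$\mathbb E\,\|V_{F,:}^{-1}\|_{\rm Frob}^2\le(n-K+1)\sum_{j\in[K]}\ \sum_{|T|=K-1}\det(V_{T,[K]\setminus\{j\}})^2=(n-K+1)K\le n^2.$$
We accept $F$ if $\|V_{F,:}^{-1}\|_{\rm Frob}^2\le4n^2$, which certifies (3), and otherwise try again. By Markov's inequality, each attempt succeeds with probability at least $9/16$. Each attempt takes expected time $O(K^\omega)$, by Lemma 5.8 and Fact 3.1.

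**Deterministic construction.** We use a threshold version of online row sampling (Cohen et al., 2016). Start with $H=I/(2n)$ and scan the rows. Whenever $v_i^\top H^{-1}v_i>1$, add $i$ to $F$ and add $v_iv_i^\top$ to $H$.

Each addition at least doubles $\det H$, and $H\preceq(1+\frac1{2n})I$ throughout. Hence $2^{|F|}\le(2n+1)^K$. At the end, $v_iv_i^\top\preceq H$ for every $i$, so $I\preceq nH$. It follows that
$$V_{F,:}^\top V_{F,:}=H-I/(2n)\succeq I/(2n),$$
which implies (3). By the Sherman–Morrison formula, this scan is the process of Lemma A.1 with $G=2nI$ and pivot $p_i+1$ on each chosen row. It takes $O(nK^{\omega-1})$ time. ∎

### 5.6 Running Time of Query

**Lemma 5.7** (Running time of Query). Query$(k)$ *always takes $O(k^\omega\log n)$ time, and takes $O(k^\omega+k\log d)$ time in expectation.* Query() *adds $O(1)$ time.*

*Proof.* The anchor used by Complete has $K<2k$, so $|F|=O(k\log n)$. Every matrix in Algorithm 4 has $O(k\log n)$ rows and at most $k$ columns. By Fact 3.1 and Lemma A.2, Complete takes $O(k^\omega\log n)$ time.

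The numbers $\phi_r$ are computed in $O(k^2t)$ time by propagating the distribution of the deficit through $kt$ steps. In each step, $r$ decreases by one with probability $r/k$.

Estimate draws its subsets one element at a time, by choosing a uniform rank among the unused indices. This takes $O(k^2)$ time. It then evaluates two weights and calls Complete at most once.

A query calls Sample at most twice, and calls either Complete or Estimate at most once. Lemma 5.8 gives the worst-case bound. Work beyond the first call to Sample happens with probability at most $2/n$, which gives the expected bound. The size $k$ is drawn from an alias table. ∎

### 5.7 Running Time of Sample

**Lemma 5.8** (Running time of Sample). *Line 2 of* Sample *takes $O(k+k\log d)$ time. Lines 3–6 always take $O(k^\omega\log n)$ time, and take $O(k^\omega)$ time in expectation.*

*Proof.* We have $\Pr[\max E\le i]=e_k(\lambda_1,\dots,\lambda_i)/e_k$, so $\max E$ can be drawn by binary search in the stored table. Given $\max E=i$, the rest of $E$ is a $(k-1)$-subset of $[i-1]$ with a distribution of the same form. This proves the first claim.

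Proposals do not depend on $S$, so we draw them in at most $t$ batches of $k$. We maintain a basis $B\in\mathbb R^{k\times r}$ of the kernel of $U_{S,E}$, where $r$ is the current deficit.

Let $X\in\mathbb R^{k\times k}$ contain the proposed rows of a batch. Compute $V=XB$ and $G=(B^\top B)^{-1}$ in $O(k^2r^{\omega-2})$ time. Then $VGV^\top$ is the Gram matrix of the proposals projected onto that kernel.

Apply Lemma A.1, skipping rejected proposals and using pivot $p_i$ on accepted ones. Such an elimination step projects all later proposals away from the accepted one. Hence each $p_i$ is the squared distance required in line 6. After the batch, replace $B$ by $BN$, where $N$ is a basis of the kernel of the accepted rows of $V$. There are at most $r$ such rows.

A batch thus takes $O(k^2r^{\omega-2})\le O(k^\omega)$ time, which proves the worst-case bound. The deficit $r_s$ after $s$ batches has mean $k(1-1/k)^{ks}\le ke^{-s}$. Since $0<\omega-2\le1$, Jensen's inequality bounds the expected time by
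$$O\Big(k^2\sum_{s\ge0}(ke^{-s})^{\omega-2}\Big)=O(k^\omega).\qquad∎$$

## 6 DISCUSSION

With nearly linear preprocessing, exact DPP sampling in bounded time has the same exponent as matrix multiplication. The space is also close to necessary when $n\ge2d$. Indeed, let $U$ span the columns of $\binom IZ$ with $Z\in\{0,1\}^{(n-d)\times d}$. Exchanging row $j$ of $I$ for row $i$ of $Z$ gives a set of positive probability exactly when $Z_{ij}=1$, so an exact oracle must retain $(n-d)d$ bits of information.

The results have three limits. They count exact arithmetic operations and do not address bit complexity. They concern symmetric kernels. The lower bound does not cover much longer preprocessing, or samplers that only promise small total variation error or small average time. We also do not know whether the factor $\log n$ in the worst-case time can be removed.

# Appendix

**Roadmap.** Section A supplies the two linear algebra routines used in Section 5. Section B proves the lower bound.

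## A BASIC TOOLS

**Lemma A.1** (Elimination with decisions). *Let $V\in\mathbb R^{b\times r}$ with $b\ge r$, let $G\in\mathbb R^{r\times r}$ be symmetric, and let $W=VGV^\top$. For $i=1,\dots,b$, a rule reads the current diagonal entry $p_i=W_{ii}$. It either skips $i$, or chooses a pivot $\theta_i\ne0$ and subtracts $W_{ji}W_{il}/\theta_i$ from $W_{jl}$ for all $j,l>i$. Apart from the cost of the rule, this process can be simulated in $O(br^{\omega-1})$ time.*

*Proof.* Suppose a prefix has been processed. Let $A$ be its unskipped indices, let $D=\operatorname{diag}(\theta_i-p_i)_{i\in A}$, and let $C$ be the unprocessed indices. The process is ordinary Gaussian elimination, after deleting the skipped indices and adding $D$ to the diagonal. In terms of the original $W$, we therefore have $\det(W_{A,A}+D)=\prod_{i\in A}\theta_i\ne0$, and the remaining block is
$$W_{C,C}-W_{C,A}(W_{A,A}+D)^{-1}W_{A,C}. \tag{6}$$
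For an explicit $m\times m$ matrix, we recurse on the first half, apply (6), and recurse on the second half. The time satisfies $T(m)=2T(m/2)+O(m^\omega)$, so it is $O(m^\omega)$.

For the factored matrix, we process $r$ rows at a time in this way. After each group, (6) is implemented by
$$G\leftarrow G-GV_{A,:}^\top\big(V_{A,:}GV_{A,:}^\top+D\big)^{-1}V_{A,:}G,$$
where $A$ and $D$ refer to that group. Each of the $\lceil b/r\rceil$ groups costs $O(r^\omega)$. ∎

**Lemma A.2** (Select). *Given $V\in\mathbb R^{b\times r}$ of rank $r$, a set $R$ of $r$ rows with $\det(V_{R,:})^2\ge\det(V^\top V)/\binom br$ can be found deterministically in $O(br^{\omega-1})$ time.*

*Proof.* Let $Y$ be a random $r$-set with probabilities $\det(V_{Y,:})^2/\det(V^\top V)$, and let $W=V(V^\top V)^{-1}V^\top$. Then $\Pr[A\subseteq Y]=\det(W_{A,A})$ for every $A$ (Hough et al., 2006). By inclusion–exclusion,
$$\Pr[Y\cap[i]=A]=(-1)^{i-|A|}\det\big(W_{[i],[i]}-\operatorname{diag}(\mathbf 1_{[i]\setminus A})\big).$$
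Run the process of Lemma A.1, with pivot $p_i$ when row $i$ is taken and pivot $p_i-1$ when it is refused. By the displayed formula, $p_i$ is the conditional probability that $i\in Y$, given the earlier decisions. This is the observation of Poulson (2020).

Suppose $r'$ rows must still be taken from the $b'$ remaining rows. Stop if $r'=0$. Otherwise take the current row if and only if $p_i\ge r'/b'$.

Every decision has positive conditional probability, so the process ends with an $r$-set $R$. Each decision is also at least as likely as it would be for a uniformly random $r$-set. Multiplying these probabilities gives $\Pr[Y=R]\ge1/\binom br$. ∎

## B LOWER BOUND FOR DPP SAMPLING

The hypothesis below is weaker than exactness with a worst-case time bound. It also covers exact samplers whose expected time is small conditional on each output.

**Theorem B.1** (Formal version of Theorem 1.5). *Let $\beta>2$. Suppose a data structure in the model of Section 3 has the following properties on all inputs with $\lambda_1=\dots=\lambda_d=1$.*

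1. Init *takes expected time at most $P=\widetilde O(nd^{\beta-1})+\mathrm{poly}(d)$.*
2. *Consider any state that* Init *can produce, and any $Y\subseteq[n]$ with $|Y|=d$. If $\det(U_{Y,:})=0$, then* Query *never returns $Y$. Otherwise, with positive probability, it returns $Y$ within $T=\widetilde O(d^\beta)$ steps.*

*Then $\omega_0\le\beta$.*

We use three classical results; see also Bürgisser et al. (1997, Chapters 7, 15 and 20). When we count multiplications, additions and multiplications by constants are free.

**Fact B.2** (Lotti and Romani, 1983). *For every $\eta>0$ and every sufficiently large integer $s$, matrix products of shapes $(d^s\times d)(d\times d)$ and $(d\times d^s)(d^s\times d)$ can be computed with $O(d^{s+1+\eta})$ multiplications.*

**Fact B.3** (Baur and Strassen, 1983). *If a polynomial can be computed without division using $\ell$ multiplications, then all its first partial derivatives can be computed using $3\ell$ multiplications.*

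**Fact B.4** (Schönhage, 1981). *Let $A_l,B_l,C_l$, for $l\in[g]$, be $q\times q$ matrices of distinct variables. If the trilinear form $\sum_l\operatorname{tr}(C_lA_lB_l)$ is a limit of forms of tensor rank at most $R$, where $R>g$, then $gq^{\omega_0}\le R$.*

**Claim B.5.** *Let $f(A,B,C)$ be a polynomial in three groups of variables that can be computed without division using $\ell$ multiplications. The part of $f$ of degree one in each group has tensor rank at most $6\ell$.*

*Proof.* Compute all derivatives with respect to $C$ using Fact B.3, and set $C=0$. Track the part of each value that is bilinear in $(A,B)$. For a product, this part is a linear combination of the bilinear parts of its factors, plus two products of a linear form in $A$ with a linear form in $B$. So the bilinear parts of all the derivatives lie in the span of $6\ell$ such products. ∎

*Proof of Theorem B.1.* **Step 1: the inputs.** Fix an integer $s\ge2$ so large that Fact B.2 holds with $\eta=\beta-2$ and the term $\mathrm{poly}(d)$ in $P$ is $O(d^s)$. Let $d=3q$, $g=d^{s-1}$ and $n=d^s+d$.

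Stack matrices $X_1,\dots,X_g\in\mathbb R^{d\times d}$ into $X\in\mathbb R^{d^s\times d}$, and put
$$U(X)=\begin{pmatrix}2X\\I-X^\top X\end{pmatrix}(I+X^\top X)^{-1}.$$
Its columns are orthonormal, because $4X^\top X+(I-X^\top X)^2=(I+X^\top X)^2$. Let $Y_l$ be the set of rows occupied by $X_l$. Then $U(X)_{Y_l,:}$ is singular exactly when $X_l$ is.

We invert the positive definite matrix $I+X^\top X$ by elimination without pivoting, in $O(d^3)$ operations. With Fact B.2, $U(X)$ can be computed using $O(gd^\beta)$ multiplications and divisions. Its entries have the common denominator $\det(I+X^\top X)$. Their numerators and a common denominator, positive or negative everywhere, can be computed within the same bound without division: carry numerators and denominators separately during the inversion, and put the entries of the inverse over the product of their denominators.

**Step 2: transcripts.** A *transcript* records the outcomes of all tests and random choices in:

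- one run of Init of length at most $P$;
- $g$ runs of Query of length at most $T$, each started from the state left by that run of Init, where the $l$-th run returns $Y_l$.

A transcript is *valid at $X$* if all these runs have positive probability on input $U(X)$. If every $X_l$ is invertible, the hypotheses give a transcript valid at $X$. If some $X_l$ is singular, there is none. We consider only transcripts that are valid somewhere. There are finitely many.

Along a fixed transcript, every real value is a rational function of $X$. Carry its numerator and denominator separately, at a cost of $O(1)$ multiplications per operation. For each coin of bias $p$, also compute $1-p$. Let $\mathcal F$ list the numerators and denominators of all values read or computed, omitting the zero polynomial.

If the transcript is valid at $X$, and every member of $\mathcal F$ has the same sign at $X'$ as at $X$, then it is valid at $X'$. The product $f=\prod_{h\in\mathcal F}h$ can be computed without division using
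$$\ell=O(P+gT+gd^\beta)=\widetilde O(gd^\beta) \tag{7}$$
multiplications.

**Step 3: a nearly singular input.** Substitute $X_l=G_l\operatorname{diag}(\tau_{l1},\dots,\tau_{ld})H_l$ into each polynomial $h$ in the list of any transcript, and write
$$h=\sum_\alpha c_{h,\alpha}(G,H)\,\tau^\alpha.$$
The substitution reaches every $X$, so some coefficient $c_{h,\alpha}$ is a nonzero polynomial. Fix invertible real matrices $G_l,H_l$ at which none of the finitely many nonzero coefficients vanishes.

Take an integer $N\ge2$ larger than the degree of every $h$, and give $\tau_{li}$ the weight $\gamma_{li}=N^{(l-1)d+i}$. Distinct monomials of $h$ then have distinct weights. Let $\alpha(h)$ be the exponent of least weight among those with $c_{h,\alpha}\ne0$.

Let $X(\epsilon)$ be the input with $\tau_{li}=\epsilon^{2\gamma_{li}}$ for all $l,i$. Let $X^{li}(\epsilon)$ be the same input with the single coordinate $\tau_{li}$ set to $0$. For all small $\epsilon>0$, every $h$ has at $X(\epsilon)$ the sign of $c_{h,\alpha(h)}(G,H)$. If $\alpha(h)_{li}=0$, it has that sign at $X^{li}(\epsilon)$ as well.

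Fix such an $\epsilon$, and fix a transcript valid at $X(\epsilon)$, with list $\mathcal F$ and product $f$. Put $\alpha^*=\sum_{h\in\mathcal F}\alpha(h)$. If $\alpha^*_{li}=0$, the transcript would also be valid at $X^{li}(\epsilon)$, whose $l$-th block is singular. This is impossible, so
$$\alpha^*_{li}\ge1\quad\text{for all }l,i. \tag{8}$$

**Step 4: extracting matrix products.** Keep this transcript fixed and let $\epsilon$ vary again. With $q\times q$ blocks of variables, set
$$Z_l=\begin{pmatrix}I&A_l&0\\0&I&B_l\\C_l&0&I\end{pmatrix},\qquad\Theta_l=\operatorname{diag}(\epsilon^{\gamma_{l1}},\dots,\epsilon^{\gamma_{ld}}).$$
Over formal power series in $A,B,C$, factor $Z_l=T_l^-\operatorname{diag}(\delta_l)\,T_l^+$, with $T_l^-$ unit lower triangular and $T_l^+$ unit upper triangular. The first $2q$ pivots equal $1$, and the remaining Schur complement is $I+C_lA_lB_l$. Hence
$$\delta_{l,2q+i}=1+(C_lA_lB_l)_{ii}+(\text{terms of degree at least }6). \tag{9}$$
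We also have
$$\Theta_lZ_l\Theta_l=(\Theta_lT_l^-\Theta_l^{-1})\ \operatorname{diag}\big(\epsilon^{2\gamma_{li}}\delta_{li}\big)_{i\in[d]}\ (\Theta_l^{-1}T_l^+\Theta_l).$$
Since $\gamma_{li}$ increases with $i$, both outer factors tend to $I$ as $\epsilon\to0$. Substituting in the expansion of each $h\in\mathcal F$ gives, coefficient by coefficient,
$$\lim_{\epsilon\to0}\ \epsilon^{-2\langle\gamma,\alpha^*\rangle}f\big((G_l\Theta_lZ_l\Theta_lH_l)_{l\in[g]}\big)=c\prod_{l,i}\delta_{li}^{\alpha^*_{li}},$$
where $c=\prod_{h\in\mathcal F}c_{h,\alpha(h)}(G,H)\ne0$.

For each $\epsilon>0$, the polynomial on the left is a constant times $f$ composed with an affine map. It can therefore be computed with $\ell$ multiplications. By Claim B.5, its trilinear part has rank at most $6\ell$. By (9), the trilinear part of the right side is
$$c\sum_{l=1}^g\sum_{i=1}^q\alpha^*_{l,2q+i}\,(C_lA_lB_l)_{ii}.$$
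By (8), an invertible rescaling of the rows of each $C_l$ turns this form into $\sum_l\operatorname{tr}(C_lA_lB_l)$.

Fact B.4 and (7) now give $g(d/3)^{\omega_0}\le\widetilde O(gd^\beta)$. Since $\log n=O(\log d)$, letting $d\to\infty$ proves $\omega_0\le\beta$. ∎
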